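# Beyond Gauss-Poisson: Limits of Point Processes of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Point Process (PP) has *order* at most $k$ if its factorial cumulant measures above the $k$th vanish. Orders one and two give the Poisson and Gauss-Poisson processes, which are used in target tracking to approximate a posterior. We ask whether the approximation becomes exact as the order grows. We show that a finite PP is a weak limit of processes of finite order if and only if its generating functional has no zero in the open unit ball. We then consider the posterior after thinning, displacement and Poisson clutter, for a Poisson prior or a Gauss-Poisson prior whose pair intensity has a density. Let $R$ be the distance from the origin to the zeros of its generating functional. The least error at order $k$, in total variation or relative entropy, tends to zero exactly when $R\ge1$, and its $k$th root then tends to $R^{-1/2}$. For a Poisson prior, $R\geq 1$ means that no observation is more likely to be a target than to be clutter.

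**Key words.** Gauss-Poisson point process, PHD filter, factorial cumulants, generalised Hermite distribution, zeros of generating functionals

**AMS subject classifications.** 60G55, 60E10, 62M30, 60G35

## 1. Introduction.

A filter that tracks an unknown number of targets cannot store the exact posterior, whose description grows with every scan. A common remedy is to replace it, after each update, by a PP that is determined by a few moments. The Probability Hypothesis Density (PHD) filter [7] keeps one moment and uses a Poisson process. Singh, Vo, Baddeley and Zuyev [13] characterised the posterior for Poisson and Gauss-Poisson priors and obtained a filter that keeps two.

These are the first two members of a hierarchy. The logarithm of the Probability Generating Functional (p.g.fl.) is linear for a Poisson process and quadratic for a Gauss-Poisson process. The processes for which it is a polynomial of degree at most $k$ are determined by $k$ moments, and their class is preserved by thinning, displacement and superposition. We ask whether the posteriors of [13] can be recovered by going far enough up this hierarchy, and how quickly.

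The difficulty is that one cannot easily tell which polynomials are allowed. In degree two, the non-constant coefficients must be positive measures, and they are the intensities of singles and of pairs [10], [8]. In higher degree, positive coefficients give Poisson cluster processes (see, e.g., [3]), but Lévy [5] found that some coefficients may be negative. Milne and Westcott [8], [9] posed the problem of characterising the resulting point processes and gave examples. The corresponding count distributions arise naturally as models closed under addition and thinning [11].

Much more is known if one drops either the finite degree or the positivity of the law. A law with an atom of mass above $1/2$ is the exponential of a signed measure, up to a shift [1]. Lindner, Pan and Sato [6] proved that a law on the integers has such a representation exactly when its characteristic function has no zero. For sums of Bernoulli variables with parameters below $1/2$, truncating the exponent gives the geometrically convergent approximations of Kornya [4] and De Pril [2]. These truncations are in general signed measures, so they cannot serve as the prior for the next update. To our knowledge, the limits of genuine processes of finite order have not been determined, even for count distributions.

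Our results are as follows.

- A finite PP is a weak limit of processes of finite order if and only if its p.g.fl. has no zero in the open unit ball (Prop. 4.2). This answers the question of Milne and Westcott up to closure.
- For a class of laws that includes the posteriors of [13] (assuming the pair intensity has a density), we find the exact exponential rate. If the zeros are at distance $R>1$, signed truncation attains the rate $R^{-k}$, while the best rate for genuine processes is $R^{-k/2}$ (Prop. 4.4). If $R<1$, the limiting loss is positive but at most one bit (Cor. 4.5).
- For a Poisson prior, $R=(1-q)/q$, where $q$ is the largest posterior probability that an observation is target generated. Thus the hierarchy converges exactly when $q\le1/2$ (Cor. 5.1).

Sections 2 and 3 fix the notation and the problem. Section 4 contains the main results, and Section 5 applies them to the two priors. The positivity construction and the lower bound are proved in the Appendix.

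## 2. Definitions and Notation.

**2.1. Preliminaries.** Let $\mathcal X$ be a complete separable metric space. A *law* is a symmetric probability measure on the disjoint union $\mathcal X^\cup=\bigcup_{n\ge0}\mathcal X^n$. Multiple points are allowed.

More generally, an *element* is a sequence $A=(A_n)_{n\ge0}$, where $A_n$, the component of *degree* $n$, is a finite symmetric signed measure on $\mathcal X^n$. In particular $A_0$ is a number. We write $A_I$, $A_{\le n}$, etc., for the part of $A$ in the indicated degrees. Elements are multiplied by convolution:
$$(AB)_n=\sum_{i=0}^n[A_i\otimes B_{n-i}]^{\rm sym}.$$
The product of two laws is the law of an independent superposition, and the unit $1$ is the law of the empty configuration. Inequalities and the variation $|A|$ are understood componentwise, so $|AB|\le|A||B|$. The elements $e^A$, $A^{-1}$ (if $A_0\ne0$) and $\log A$ (if $A_0>0$) are defined degree by degree, as for formal power series.

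For $r>0$ put
$$\|A\|_r=\sum_n r^n|A_n|(\mathcal X^n),\qquad \|A\|=\|A\|_1 .$$
The elements with $\|A\|_r<\infty$ form a commutative Banach algebra. We call $A$ *dominated* if there is a finite measure $\lambda$ on $\mathcal X$, possibly with atoms, such that $A_n\ll\lambda^n$ for all $n$.

**2.2. Probability Generating Functional.** For a bounded measurable $g:\mathcal X\to\mathbb C$ let
$$A[g]=\sum_n\int A_n(dx_1,\dots,dx_n)\,g(x_1)\cdots g(x_n).$$
This is multiplicative in $A$, and for a law it is the p.g.fl. If $P$ is a law with $\|P\|_r<\infty$ for all $r$, its *zero-free radius* is
$$R(P)=\inf\{\|g\|_\infty:P[g]=0\}.$$
The following is a version of Wiener's lemma, with Gelfand's proof.

LEMMA 2.1. *If $A$ is dominated, $\|A\|_r<\infty$, and $A[g]\neq0$ whenever $\|g\|_\infty\le r$, then $\|A^{-1}\|_r<\infty$.*

*Proof.* Consider the complex Banach algebra of elements dominated by $\lambda$ with finite $\|\cdot\|_r$. In degree one, a character is a functional on $L^1(\lambda)$ of norm at most $r$, so it is integration against some $g$ with $\|g\|_\infty\le r$. The unit and the products of elements of degree one span a dense subspace. Hence the character is evaluation at $g$. No character vanishes at $A$, so $A$ is invertible. □

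**2.3. Processes of Finite Order.** Let $\mathcal C_k$ be the set of laws $Q=e^\Lambda$ with $\Lambda_n=0$ for $n>k$. Equivalently, $\log Q[1+g]$, which generates the factorial cumulant measures, is a polynomial of degree at most $k$. A law has *finite order* if it lies in some $\mathcal C_k$. Each $\mathcal C_k$ is closed under superposition. It is also closed under thinning and displacement, which are affine substitutions for $g$.

For $0<t<1$ the *tilt* $P^t$ of a law is defined by $P^t[g]=P[tg]/P[t]$. Tilting preserves $\mathcal C_k$, commutes with superposition and divides $R$ by $t$.

## 3. Problem Statement.

We study the non-increasing sequences
$$d_k(P)=\inf_{Q\in\mathcal C_k}\tfrac12\|P-Q\|,\qquad KL_k(P)=\inf_{Q\in\mathcal C_k}KL(P\|Q),$$
where $KL$ is the Kullback-Leibler divergence. Upper bounds will come from the implication
$$Q\ge e^{-\varepsilon}P\quad\Longrightarrow\quad \tfrac12\|P-Q\|\le\varepsilon\ \text{ and }\ KL(P\|Q)\le\varepsilon. \tag{3.1}$$
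Lower bounds will use the Hellinger distance $h$, defined by $h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies
$$h^2\le\|P-Q\|\le2h,\qquad h^2\le KL(P\|Q). \tag{3.2}$$

**3.1. Observation Model and Posterior.** We use the model of [13]. The hidden process $\mathbf X$ consists of Poisson singles with finite intensity $V_{\mathbf W}$ and independent Poisson pairs with finite intensity $V_{\mathbf Z}$. The prior is Poisson when $V_{\mathbf Z}=0$. Independently, each point $x$ is missed with probability $\overline L(x)$ or produces one observation, with sub-probability density $l(\cdot|x)$. Poisson clutter with intensity density $v_{\mathbf K}$ is added.

Given observations $\mathbf y=(y_1,\dots,y_m)$, put $l_i=l(y_i|\cdot)$, $\kappa_i=v_{\mathbf K}(y_i)$ and
$$\omega_{ij}[g]=V_{\mathbf Z}[l_ig,l_jg]+V_{\mathbf Z}[l_jg,l_ig],$$
$$\Omega_i[g]=\kappa_i+V_{\mathbf W}[l_ig]+V_{\mathbf Z}[l_ig,\overline Lg]+V_{\mathbf Z}[\overline Lg,l_ig],$$
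where $V_{\mathbf Z}[f,f']=\int f\otimes f'\,dV_{\mathbf Z}$. For $S\subseteq M=\{1,\dots,m\}$ let
$$\Xi_S[g]=\sum_\sigma\prod_{\{i,j\}\in\sigma}\omega_{ij}[g]\prod_{\{i\}\in\sigma}\Omega_i[g], \tag{3.3}$$
where $\sigma$ runs over the partitions of $S$ into singletons and pairs. We assume that these quantities are finite at $g=1$ and that $\Xi_M[1]>0$, as holds for almost every $\mathbf y$.

The clutter points, singles and pairs, each marked with its observations, form a Poisson process. Those with no observation form an independent Gauss-Poisson process, with law $P'$ say. The others partition $\mathbf y$. Summing their Poisson density over the partitions gives the joint form of [13, Prop. 4.5]:
$$P_{\mathbf X|\mathbf y}=P'B,\qquad B[g]=\Xi_M[g]/\Xi_M[1]. \tag{3.4}$$

Call a law *admissible* if it equals $P'B$, where $P'$ has finite order and $B\ne1$ is a dominated law with a bounded number of points. Then $R(P'B)=R(B)<\infty$. Suppose that $V_{\mathbf Z}\ll\lambda^2$ for some finite measure $\lambda$. Then (3.4) is admissible, except in the trivial case $B=1$, where $R=\infty$ and the posterior already lies in $\mathcal C_2$.

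## 4. Approximation by Processes of Finite Order.

**4.1. Characterisation of the Limits.** We first describe the method. Truncating the logarithm of a law near degree $k$ creates negative mass on configurations of about $k$ or more points. To repair it, we add to the exponent a positive measure of clusters with roughly $k/2$ to $k$ points. That suitable positive terms can absorb a negative one is Lévy's idea [5]. Here the added mass must be exponentially small, and it must repair all degrees at once. The next lemma, proved in the Appendix, shows that this is possible.

LEMMA 4.1. *Let $d\ge1$, and let $A\ge0$ satisfy $A_0=1$, $A_{>d}=0$ and $\|A^{-1}\|_r<\infty$ for some $r>0$. There is a constant $c=c(A,r)$ such that, for every $k>4d$, some $\Lambda$ with $\Lambda_{>k}=0$ satisfies*
$$e^\Lambda\ge A,\qquad (e^\Lambda)_n=A_n\ \text{ for } n<k/2-2d,\qquad \|e^\Lambda\|_r\le c .$$

If $r>1$, then $\|e^\Lambda-A\|\le cr^{2d-k/2}$. Since $\|A\|\ge1$, the law $Q=e^\Lambda/\|e^\Lambda\|\in\mathcal C_k$ satisfies
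$$Q\ge\exp(-cr^{2d-k/2})\,A/\|A\|. \tag{4.1}$$

PROPOSITION 4.2. *For any law $P$, the following are equivalent:*

*(i) $P$ is a weak limit of laws of finite order;*

*(ii) $P[g]\ne0$ for every measurable complex $g$ with $\|g\|_\infty<1$.*

*If $P$ is dominated, they are also equivalent to*

*(iii) $d_k(P)\to0$.*

*Proof.* Clearly (iii) implies (i).

Assume (i), and let $Q^{(j)}\to P$. For continuous $g$ with $|g|\le1$, the zero-free functions $z\mapsto Q^{(j)}[zg]$ converge boundedly to $P[zg]$ on the open unit disc. By Hurwitz's theorem the limit is zero-free or identically zero. For $g=1$ it is not identically zero, so $P_0>0$. Hence the limit is zero-free for every such $g$.

A measurable $g$ with $|g|\le1$ is a limit of such continuous functions almost everywhere for the sum of the first marginals of the $P_n$, $n\ge1$. Dominated convergence and Hurwitz's theorem now give (ii).

Assume (ii), with $P$ dominated. Take $1<r<1/t$. By Lemma 2.1, $P^t$ is invertible for the norm $\|\cdot\|_r$. The invertible elements form an open set, so $(P^t)_{\le d}$ is invertible for large $d$. By (4.1) and (3.1), its normalisation is a total variation limit of laws of finite order. Letting $d\to\infty$ and then $t\uparrow1$ gives (iii).

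Finally, assume (ii) for a general $P$. Choose measurable maps $\pi_j:\mathcal X\to\mathcal X$ of finite range with $\pi_j(x)\to x$ for all $x$. The image of $P$ under $\pi_j$ is dominated and has p.g.fl. $P[g\circ\pi_j]$. It therefore satisfies (ii), and hence (iii). These images converge weakly to $P$, which gives (i). □

For example, a determinantal process with Hermitian trace class kernel $0\le K\le I$ has $P[g]=\det(I-K+K^{1/2}gK^{1/2})$. It satisfies (ii) exactly when $K\le I/2$.

Lemma 4.1 also determines exactly how an allowed exponent may begin.

COROLLARY 4.3. *Symmetric finite signed measures $\Lambda_1,\dots,\Lambda_d$ are the components of degrees $1,\dots,d$ of $\log Q$ for some law $Q$ of finite order if and only if $A=(e^{\Lambda_1+\dots+\Lambda_d})_{\le d}\ge0$. In that case one may take $Q\in\mathcal C_{6d+1}$.*

*Proof.* Necessity holds because $A=Q_{\le d}/Q_0$. For sufficiency, take $r$ so small that $\|A-1\|_r<1$. Apply Lemma 4.1 with $k=6d+1$ and normalise. □

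**4.2. Characterisation of the Rate.** Let $P$ be admissible and $1<r<R(P)$. Lemma 2.1 and the identity
$$n(\log P)_n=\sum_{j=1}^n jP_j(P^{-1})_{n-j} \tag{4.2}$$
give $\|\log P\|_r<\infty$. The signed measure $\exp((\log P)_{\le k})$ is therefore within $O(r^{-k})$ of $P$. The bound (4.1) has only half this exponent, and the loss cannot be avoided.

PROPOSITION 4.4. *Let $P$ be admissible and $R=R(P)$. If $R<1$, then $d_k(P)$ and $KL_k(P)$ are bounded away from zero. If $R\ge1$, both tend to zero and*
$$\lim_{k\to\infty}d_k(P)^{1/k}=\lim_{k\to\infty}KL_k(P)^{1/k}=R^{-1/2}. \tag{4.3}$$

*Proof.* The case $R<1$ follows from Proposition 4.2 and (3.2).

Let $P=P'B$, where $B$ has at most $d$ points. If $1<r<R$, Lemma 2.1 allows us to apply (4.1) to $A=B/B_0$. Multiplying by $P'$ gives, for large $k$, a law in $\mathcal C_k$ that is at least $\exp(-O(r^{-k/2}))P$. Letting $r\uparrow R$ proves the upper bounds in (4.3).

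If $R=1$, apply the same argument to $B^t$. It has radius $1/t$ and satisfies $B^t\ge t^dB$. Letting $t\uparrow1$ slowly with $k$, we obtain
$$Q^{(k)}\ge e^{-o(1)}P\quad\text{for some }Q^{(k)}\in\mathcal C_k. \tag{4.4}$$
Thus (4.4) holds whenever $R\ge1$. By (3.1) both errors tend to zero, which also gives the upper bounds when $R=1$.

The lower bounds follow from (3.2) and Lemma A.2. □

COROLLARY 4.5. *(a) Let $\mathbf X$ have finite order, let $S$ be a Borel set and let $n\ge1$. The events "$\mathbf X$ has exactly $n$ points in $S$" and "$\mathbf X$ has an odd number of points in $S$" each have probability at most $1/2$.*

*(b) For every admissible $P$,*
$$\lim_k d_k(P)\le1/2,\qquad\lim_k KL_k(P)\le\log2 .$$
*Both are equalities when the number of points under $P$ is deterministic.*

*Proof.* (a) The number of points in $S$ has generating function $e^{u(z)}$, with $u$ a real polynomial. If the coefficient of $z^n$ exceeded $1/2$, Rouché's theorem would give $n$ zeros in the unit disc. The parity statement follows from $e^{u(-1)}>0$.

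(b) Since $|B[g]|<1$ for $\|g\|_\infty<1$, the admissible law $P'(1+B)/2$ has radius at least $1$. It is at least $P/2$, so (4.4) gives $Q^{(k)}\ge(\frac12-o(1))P$. This yields both bounds. The equalities follow from (a) with $S=\mathcal X$. □

## 5. Application to Filtering.

**5.1. Poisson Prior.** Let $V_{\mathbf Z}=0$. As in [13, Cor. 4.2 and 4.3], (3.4) becomes
$$P_{\mathbf X|\mathbf y}[g]=e^{V_{\mathbf W}[\overline L(g-1)]}\prod_{i=1}^m\bigl(1-q_i+q_i\mu_i[g]\bigr),\qquad q_i=\frac{V_{\mathbf W}[l_i]}{\kappa_i+V_{\mathbf W}[l_i]}. \tag{5.1}$$
Here $q_i$ is the posterior probability that $y_i$ comes from a target, and $\mu_i$ is the law of that target's state.

COROLLARY 5.1. *Let the prior be Poisson and let $q=\max_iq_i>0$.*

*(a) The errors $d_k(P_{\mathbf X|\mathbf y})$ and $KL_k(P_{\mathbf X|\mathbf y})$ tend to zero if and only if $q\le1/2$. Their $k$th roots then tend to $\sqrt{q/(1-q)}$.*

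*(b) Let $0<\bar q<1/2$ and $1<r<(1-\bar q)/\bar q$. There are a constant $c$ and real polynomials $u_k$ of degree at most $k$, $k\geq5$, depending only on $\bar q$ and $r$, with the following property. Whenever $q\le\bar q$,*
$$Q[g]=\exp\Bigl\{V_{\mathbf W}[\overline L(g-1)]+\sum_{i=1}^m u_k\Bigl(1+\frac{q_i}{\bar q}\mu_i[g-1]\Bigr)\Bigr\} \tag{5.2}$$
*defines a law in $\mathcal C_k$, and $KL(P_{\mathbf X|\mathbf y}\|Q)\le cmr^{-k/2}$.*

*Proof.* (a) The $i$th factor of (5.1) vanishes exactly when $\mu_i[g]=-(1-q_i)/q_i$. Hence $R=(1-q)/q$, and Proposition 4.4 applies.

(b) Apply (4.1) on a one-point space. It gives a generating function $e^{u_k(z)}$ whose coefficients are at least those of $\exp(-cr^{-k/2})(1-\bar q+\bar qz)$. For each $i$, thin with retention probability $q_i/\bar q$ and place the remaining points independently according to $\mu_i$. This preserves the inequality. Superpose the results with $P'$ and use (3.1). □

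Note that (5.2) requires only the quantities already computed in a PHD update.

**5.2. Gauss-Poisson Prior.** For constant $g=r$, write $\Omega_i[r]=\kappa_i+\alpha_ir+\alpha_i'r^2$. Let $\Delta_S(r)$ be the sum (3.3) with $\omega_{ij}[g]$ replaced by $-r^2\omega_{ij}[1]$ and $\Omega_i[g]$ replaced by $\kappa_i-\alpha_ir-\alpha'_ir^2$. Let $r_*$ be the least non-negative zero of $\Delta_M$.

COROLLARY 5.2. *Suppose that $V_{\mathbf Z}\ll\lambda^2$ for a finite measure $\lambda$, and that $B\neq1$ in (3.4). Then Proposition 4.4 applies to $P_{\mathbf X|\mathbf y}$, and $R\ge r_*$. If $V_{\mathbf W}=0$ or $V_{\mathbf Z}=0$, then $R=r_*$.*

*Proof.* If some $\kappa_i=0$, then $R=r_*=0$. Otherwise we use the standard induction for hard-core partition functions; see [12]. For $i\notin S$,
$$\Delta_{S\cup i}=\Delta_{\{i\}}\Delta_S-r^2\sum_{j\in S}\omega_{ij}[1]\Delta_{S\setminus j},\qquad \Xi_{S\cup i}=\Omega_i\Xi_S+\sum_{j\in S}\omega_{ij}\Xi_{S\setminus j}.$$
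At the first $r$ at which some $\Delta_S$ vanishes, all of them are non-negative. Thus $0\le\Delta_{S\cup i}\le\Delta_{\{i\}}\Delta_S$, and $\Delta_M$ vanishes too. Hence every $\Delta_S$ is positive on $[0,r_*)$.

For $\|g\|_\infty\le r<r_*$, the two recursions give, by induction on $|S|$,
$$\bigl|\Xi_{S\cup i}[g]/\Xi_S[g]\bigr|\ge\Delta_{S\cup i}(r)/\Delta_S(r)>0 .$$
So $R\ge r_*$. Finally, $\Delta_M(r)$ equals $\Xi_M[\sqrt{-1}\,r]$ if $V_{\mathbf W}=0$, and equals $\Xi_M[-r]$ if $V_{\mathbf Z}=0$. □

## 6. Conclusion.

The weak limits of the hierarchy that begins with the Poisson and Gauss-Poisson processes are exactly the laws whose p.g.fl. has no zero in the open unit ball. For a Poisson prior, the hierarchy recovers the posterior as long as no observation is more likely to be a target than clutter. Beyond that point no order suffices. Indeed, a filter whose state has finite order can never give probability above $1/2$ to the presence of exactly one target in a region.

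Our results concern a single update, and not the accumulation of errors over time. We have not characterised each individual class $\mathcal C_k$, nor found the subexponential rate at $R=1$.

## Appendix A.

The first lemma converts two inequalities into positivity of an exponential in every degree.

LEMMA A.1. *For every $C\ge1$ there is $\eta>0$ with the following property. Suppose that $\Gamma_0=D_0=0$, $D\ge0$, $A\ge1$, and*
$$|\Gamma|D\le CD+\eta D^2,\qquad e^\Gamma\ge A-\eta D^2e^{2\eta D}. \tag{A.1}$$
*Then $e^{\Gamma+D}\ge A$.*

*Proof.* Let $p=\lceil6C\rceil$ and $\eta\le1/96$. In each degree, the expressions differentiated below are polynomials in the real parameters, so no question of convergence arises.

*Step 1.* Fix $s\in[1/8,1]$. Put $F(t)=e^{t(\Gamma+sD)}$ and $\mathcal K=\{E:|E-D|\le D/4\}$. We claim that
$$EF(t)\ge\tfrac12De^{stD/2}\qquad\text{for all }E\in\mathcal K,\ 0\le t\le1/p. \tag{A.2}$$

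Let $\phi:\mathcal X^\cup\to[0,1]$ be a symmetric density of $CD$ with respect to $CD+\eta D^2$. Define linear maps
$$TE=\phi\cdot(E\Gamma),\qquad T'E=(1-\phi)\cdot(E\Gamma),$$
where the dot denotes multiplication of a measure by a function. By (A.1), $|E|\le aD$ implies $|TE|\le aCD$ and $|T'E|\le a\eta D^2$.

For $E\in\mathcal K$ and $0\le u\le1/p$ let $E(u)=e^{uT}E$. Then $|E(u)-E|\le\frac54(e^{1/6}-1)D\le D/4$. Hence
$$\tfrac12D\le E(u)\le\tfrac32D,\qquad |T'E(u)|\le3\eta E(u)D\le\tfrac s4E(u)D. \tag{A.3}$$
Differentiating $E(u)F(t-u)$ with respect to $u$ gives
$$EF(t)=E(t)+\int_0^t\bigl(sE(u)D+T'E(u)\bigr)F(t-u)\,du. \tag{A.4}$$

Fix $u$. By (A.3), the bracket equals $s\,\psi\cdot(E(u)D)$ for a symmetric function $\psi$ with $|\psi-1|\le1/4$ everywhere. By Fubini's theorem it therefore equals
$$s\int E(u)(d\mathbf x)\,\delta_{\mathbf x}E^{\mathbf x},\qquad E^{\mathbf x}(d\mathbf x')=\psi(\mathbf x,\mathbf x')D(d\mathbf x'),$$
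where $\delta_{\mathbf x}$ is the law of the fixed configuration $\mathbf x$. Every $E^{\mathbf x}$ lies in $\mathcal K$.

We now prove (A.2) by induction on the degree, for all $E$ and $t$ together. Both sides vanish in degree zero. The positive measure $E(u)$ does not charge the empty configuration. So the degree $n$ component of the integrand in (A.4) involves $E^{\mathbf x}F(t-u)$ only in degrees below $n$. The induction hypothesis and (A.3) give, in degree $n$,
$$EF(t)\ge\tfrac12D+\int_0^t\tfrac s4D^2e^{s(t-u)D/2}\,du=\tfrac12De^{stD/2}.$$
This proves (A.2).

*Step 2.* Take $E=D$ and $t=1/p$ in (A.2), and raise to the power $p$:
$$D^pe^{\Gamma+sD}\ge2^{-p}D^pe^{sD/2},\qquad 1/8\le s\le1. \tag{A.5}$$
Let $\theta(x)=\sum_{j<p}(7x/8)^j/j!$. Taylor's formula in $s$ reads
$$e^{\Gamma+D}=e^\Gamma e^{D/8}\theta(D)+\int_{1/8}^1\frac{(1-s)^{p-1}}{(p-1)!}D^pe^{\Gamma+sD}\,ds .$$
Bound the first term using (A.1) and $1/8+2\eta\le3/16$. Bound the second using (A.5), keeping only $s\ge1/2$. This gives $e^{\Gamma+D}-A\ge\chi(D)$, where
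$$\chi(x)=\Bigl[\theta(x)-1+\frac{4^{-p}}{p!}x^pe^{x/4}\Bigr]-\eta x^2\theta(x)e^{3x/16}.$$

We have $\chi(0)=0$. For $n\ge1$, the coefficient of $x^n$ in the square bracket is at least $4^{-n}/n!$. The coefficient of $x^n$ in $x^2\theta(x)e^{3x/16}$ is at most $c_pn^{p+1}(3/16)^n/n!$. Since $3/16<1/4$, all coefficients of $\chi$ are non-negative once $\eta$ is small enough in terms of $p$. Then $\chi(D)\ge0$. □

*Proof of Lemma 4.1.*

*Step 1: a majorant.* Put $U=A^{-1}$ and
$$J=(A-1)|U|,\qquad C=1+2\|J\|_r,\qquad H=\sum_{j\ge0}(J/C)^j .$$
Then $\|H\|_r\le2$, $JH\le CH$ and $J^j\le C^jH$. Identity (4.2), applied to $A$, gives $|\log A|\le J$.

*Step 2: splitting the majorant.* Let $G_0=0$, $Y=(1-G)^{-1}$, and let $s\ge1$ be an integer. Then $Y_{<s}(1-G)=1-(Y_{<s}G)_{\ge s}$. Multiplying by $Y$ gives
$$Y_{\ge s}=(Y_{<s}G)_{\ge s}\,Y. \tag{A.6}$$
Since $A_{>d}=0$, we have $(|U|_{<s}(A-1))_{\ge s}\le J_{[s,s+d)}$. Thus (A.6) with $G=1-A$ gives $|U|_{\ge s}\le J_{[s,s+d)}|U|$. It follows that
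$$J_{\ge s}=(|U|_{<s}(A-1))_{\ge s}+|U|_{\ge s}(A-1)\le J_{[s,s+d)}(1+J).$$
Now (A.6) with $G=J/C$ gives
$$H_{\ge s}=\frac1C\sum_{a<s}H_aJ_{\ge s-a}H\le\frac1C(HJ)_{[s,s+d)}(1+J)H\le(1+C)H_{[s,s+d)}H. \tag{A.7}$$

Let $\ell=k-2d$ and $I=[k/2-2d,k]$. Note that $0\notin I$ and $\ell>d$. For $\ell<n\le\ell+k$, take the degree $n$ component of (A.7) with $s=\lceil n/2\rceil$. Each product on the right has both degrees in $I$, so
$$H_{(\ell,\ell+k]}\le(1+C)(H_I)^2. \tag{A.8}$$

*Step 3: the exponent.* Take $\eta=\eta(C)$ from Lemma A.1. Choose $N$, independent of $k$, with $C(1+C)/N\le\eta$ and $(1+C)e^{2C}/N^2\le\eta$. Set
$$\Gamma=(\log A)_{\le\ell},\qquad D=NH_I,\qquad\Lambda=\Gamma+D .$$
The product $|\Gamma|D$ is at most $NCH$, and its degrees lie in $[k/2-2d,\ell+k]$. By (A.8),
$$|\Gamma|D\le CD+NCH_{(k,\ell+k]}\le CD+\eta D^2 .$$
This is the first half of (A.1). Iterating it gives $|\Gamma|^jD\le D(C+\eta D)^j$.

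Next, $e^\Gamma-A=(e^\Gamma)_{>\ell}$. Split a product according to the factor at which its degree first exceeds $\ell$, and use (A.8):
$$(|\Gamma|^j)_{>\ell}=\sum_{i=1}^j\bigl((|\Gamma|^{i-1})_{\le\ell}|\Gamma|\bigr)_{>\ell}|\Gamma|^{j-i}\le\sum_{i=1}^jC^iH_{(\ell,2\ell]}|\Gamma|^{j-i}\le\frac{1+C}{N^2}\,jD^2(C+\eta D)^j .$$
Divide by $j!$, use $j\le2^j$ and sum over $j$. The result is $|e^\Gamma-A|\le\eta D^2e^{2\eta D}$, which gives the second half of (A.1).

Lemma A.1 now yields $e^\Lambda\ge A$. Moreover $\Lambda_{>k}=0$, $\Lambda$ agrees with $\log A$ below degree $k/2-2d$, and $\|\Lambda\|_r\le\|J\|_r+2N$. □

LEMMA A.2. *If $P$ is admissible and $R=R(P)\ge1$, then*
$$\liminf_{k\to\infty}\Bigl(\inf_{Q\in\mathcal C_k}h^2(P,Q)\Bigr)^{1/k}\ge R^{-1/2}.$$

*Proof.* Tilting multiplies root densities by $t^{n/2}\le1$ and renormalises them. Hence $h(P^t,Q^t)\le2h(P,Q)/\sqrt{P[t]}$. The case $R=1$ therefore follows from the case $R>1$ on letting $t\uparrow1$.

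Let $R>1$, so that $\|P^{-1}\|<\infty$ by Lemma 2.1. If the claim fails, there is $\rho>R$ such that, for infinitely many $k$, some $Q=e^\Lambda\in\mathcal C_k$ has $h^2(P,Q)\le\rho^{-k/2}$. All limits below are along these $k$.

For $\|g\|_\infty\le1$, let $R_g$ be the least modulus of a zero of $z\mapsto P[zg]$. Then $R=\inf_gR_g$. If $R_1=R$, take $g=1$. Otherwise take $g$ with $R_g<\min(R_1,\rho)$. Fix $0<\epsilon\le1/8$ with $R_g^{1+2\epsilon}<\rho$. Let $\mathcal N_k$ be the set of integers in $((1+\epsilon)k,(1+2\epsilon)k]$.

*Step 1: the constraint from positivity.* Write $Q=F+E$, where $F=Q_{\le\epsilon k}$ and $E=Q_{>\epsilon k}\ge0$. Since every $\|P\|_r$ is finite, $\|P_{>\epsilon k}\|_\rho$ decays faster than any exponential in $k$. So for large $k$,
$$\|E\|\le2h^2+2\|P_{>\epsilon k}\|\le3\rho^{-k/2},$$
$$\|F-P\|_\rho\le2h\rho^{\epsilon k}+\|P_{>\epsilon k}\|_\rho\le3\rho^{-k/8}. \tag{A.9}$$
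In particular $\|F^{-1}\|$ stays bounded. With $\Phi=F\log F$, we get
$$F\Lambda=\Phi+F\log(1+F^{-1}E)=\Phi+E+O(\rho^{-k}),$$
the error being measured in $\|\cdot\|$. The left side vanishes above degree $(1+\epsilon)k$, and $E\ge0$. Hence the positive part of $\Phi_n$ satisfies
$$\|\Phi_n^+\|=O(\rho^{-k})\quad\text{uniformly for }n\in\mathcal N_k. \tag{A.10}$$

*Step 2: the effect of the nearest zeros.* Let $f(z)=P[zg]$, and let $\zeta_j$ be its distinct zeros of modulus $R_g$. Denote their multiplicities by $\nu_j$, and put $\nu=\min\nu_j$. The function $f\log f-\sum_j\nu_jf\log(1-z/\zeta_j)$ is analytic in a disc of radius greater than $R_g$.

We apply Darboux's method. Expand $f$ about $\zeta_j$ up to order $\nu_j+2$. The remainder, multiplied by $\log(1-z/\zeta_j)$, has $\nu_j+2$ continuous derivatives on $|z|=R_g$. Also, for $n>a$,
$$[z^n]\,(1-z)^a\log(1-z)=\frac{(-1)^{a+1}a!}{n(n-1)\cdots(n-a)} .$$
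It follows that
$$[z^n]\,f\log f=R_g^{-n}n^{-\nu-1}(\tau_n+o(1)),\qquad\tau_n=\sum_{j:\nu_j=\nu}\gamma_j(R_g/\zeta_j)^n, \tag{A.11}$$
with all $\gamma_j\ne0$.

The number $\Phi_n[g]$ is the $n$th Taylor coefficient of $F[zg]\log F[zg]$. On the disc $|z|\le R_g(1-1/k)$, both $1/|f|$ and $|\log f|$ are bounded by a power of $k$. By (A.9), $F[zg]$ has no zero there, and $F[zg]\log F[zg]-f\log f$ is exponentially small in $k$. Cauchy's estimate shows that $\Phi_n[g]$ also has the form (A.11), uniformly for $n\in\mathcal N_k$.

*Step 3: the contradiction.* The sequence $\tau_n$ is bounded, and the average of $|\tau_n|^2$ over $\mathcal N_k$ tends to $\sum|\gamma_j|^2>0$. Below, $c$ denotes positive constants independent of $k$.

Suppose first that $g=1$. Then $\tau_n$ is real. No $\zeta_j$ is positive, so the average of $\tau_n$ over $\mathcal N_k$ tends to zero. Hence $\tau_n\ge c$ for some $n\in\mathcal N_k$. For this $n$ we use $\|\Phi_n^+\|\ge\Phi_n[1]$.

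In the other case, choose $r$ with $R_g<r<\min(R_1,\rho)$. By (A.9) and Cauchy's estimate, $\Phi_n[1]=O(r^{-n})$. Choose $n\in\mathcal N_k$ with $|\tau_n|\ge c$, and use
$$2\|\Phi_n^+\|=\|\Phi_n\|+\Phi_n[1]\ge|\Phi_n[g]|-|\Phi_n[1]| .$$

In both cases, for large $k$ some $n\in\mathcal N_k$ satisfies
$$\|\Phi_n^+\|\ge c\,k^{-\nu-1}R_g^{-(1+2\epsilon)k}.$$
Since $R_g^{1+2\epsilon}<\rho$, this contradicts (A.10). □
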